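# Maximizing Covered Volume with Connectivity Constraint: How Many Extra Balls Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ unit balls and an integer $k$, we wish to select at most $k$ of them so that their union is connected and has maximum volume. Huang, Mari, Mathieu, Mitchell and Mustafa gave an approximation scheme for the planar problem that runs in time $n^{O(1/\varepsilon)}$ and uses $\varepsilon k$ extra disks placed anywhere. We study how far this resource augmentation can be reduced.

Assuming Gap-ETH, in every fixed dimension $d\ge3$ the number of extra balls that is necessary and sufficient for a polynomial-time approximation scheme (PTAS) is $\Theta(k/(\log n)^{1/(d-1)})$. For centers in the slab $\mathbb R^2\times[0,3]$ it is $\Theta(k/\log n)$. In the plane, we improve the running time to $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$, and to $2^{O(1/\varepsilon)}n^{O(1)}$ when the centers are pairwise at least one unit apart. Under Gap-ETH, time $2^{o(1/\varepsilon)}n^{O(1)}$ is impossible even on these inputs.

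## 1 Introduction

In the *Maximum Area Connected Subset* problem (MACS), one chooses at most $k$ out of $n$ unit disks so that their union is connected and as large as possible. The problem models the deployment of routers that must also communicate with one another. Huang et al. [10] proved it NP-hard and gave a $\frac12$-approximation. Their main result is a PTAS that may add $\varepsilon k$ disks from outside the input, and they asked whether these disks can be avoided.

Their scheme cuts the plane recursively and spends the extra disks on repairing connectivity along the cuts. This strategy also makes sense for balls, for instance for routers on several floors of a building. We determine how many extra balls are needed there, by this or any other strategy.

**Our Contributions.** We first show that augmentation is unavoidable once the centers may lie in a slab of thickness 3. Unless P = NP, even $k^{1-\eta}$ extra balls do not allow a PTAS, for any fixed $\eta>0$. Under Gap-ETH the same holds for $o(k/\log n)$ extra balls in the slab, and for $o(k/\sqrt{\log n})$ extra balls in $\mathbb R^3$ (Theorem 1). In the plane, Gap-ETH implies that the guarantee of [10] cannot be achieved in time $2^{o(1/\varepsilon)}n^{O(1)}$ (Theorem 2).

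We then give an algorithm in which the loss of volume and the number of extra balls are separate parameters (Theorem 3). It matches the Gap-ETH bound on augmentation in every dimension $d\ge3$. It also matches the planar time bound on inputs with separated centers. We do not address whether planar MACS has a PTAS without augmentation. Our results show that such a scheme could not extend to a slab unless P = NP.

| centers in | achievable (Theorem 3) | impossible under Gap-ETH |
|---|---|---|
| $\mathbb R^d$, $d\ge3$ | PTAS with $k/(\log n)^{1/(d-1)}$ extra balls | PTAS with $o(k/(\log n)^{1/(d-1)})$ |
| $\mathbb R^2\times[0,3]$ | PTAS with $k/\log n$ extra balls | PTAS with $o(k/\log n)$ |
| $\mathbb R^2$, separated, $\varepsilon k$ extra disks | time $2^{O(1/\varepsilon)}n^{O(1)}$ | time $2^{o(1/\varepsilon)}n^{O(1)}$ |

*Figure 1: Matching bounds proved in this paper.*

**Related work.** The closest hardness result is due to Kisfaludi-Bak and Marx [11]. They show that Steiner Tree has an efficient PTAS on unit disk graphs and is APX-hard on unit ball graphs in $\mathbb R^3$. Their problem has neither a volume objective nor freely placed balls. Efrat et al. [9] prove hardness of approximation for relay placement when relays have a long range. Geometric coverage without connectivity is studied by Bhore, Chan and Manurangsi [5]. Gap-ETH lower bounds for shifting-based schemes are given by Cáceres, Kisfaludi-Bak and Odak [7].

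Our reductions borrow the use of overlapping path disks and disjoint bonus disks from [10]. The first one also uses the classical reduction from Vertex Cover to Steiner Tree (cf. [4]) and a form of the cube wiring of de Berg et al. [3].

The scheme of [10] uses Mitchell's guillotine method [14]. Ours uses Arora's dissection [1] and adapts the sparsity-sensitive patching of Kisfaludi-Bak, Nederlof and Węgrzycki [12], who obtained Gap-ETH-tight schemes for Euclidean TSP and Rectilinear Steiner Tree. Like them, we handle connectivity by the rank-based method [6].

## 2 Formal definitions and summary of results

Fix integers $d\ge p\ge2$ and put $q=p-1$. Input centers are rational points of
$$\Omega_{d,p}=\mathbb R^p\times[0,3]^{d-p}.$$
Thus $p=d$ gives the whole space and $(d,p)=(3,2)$ gives the slab. Hidden constants may depend on $d$, and running times omit factors polynomial in the bit length.

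For a finite $S\subset\mathbb R^d$, let $B(S)$ be the union of the closed unit balls centered in $S$, and let $\mathrm{vol}(S)$ be its volume. We call $S$ *connected* if $B(S)$ is connected, and *separated* if its points are pairwise at distance at least 1. An instance consists of a connected set $X\subset\Omega_{d,p}$ of $n$ points and an integer $k\geq1$. We write $\mathbf{OPT}$ for the largest volume of a connected $S\subseteq X$ with $|S|\le k$.

**Definition 1.** *An $(\varepsilon,\delta)$-solution is a pair $S\subseteq X$, $A\subset\mathbb R^d$ such that $|S|\le k$, $|A|\le\delta k$, the set $S\cup A$ is connected, and $\mathrm{vol}(S)\ge(1-\varepsilon)\mathbf{OPT}$. In a* weak *$(\varepsilon,\delta)$-solution, the last condition is relaxed to $\mathrm{vol}(S\cup A)\ge(1-\varepsilon)\mathbf{OPT}$.*

Our lower bounds hold even for weak solutions. Gap-ETH [8, 13] asserts that, for some constants $\alpha,c>0$, no $2^{cN}$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates an $\alpha$ fraction of the clauses.

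**Theorem 1 (Augmentation is necessary).** *Let $d\ge3$ and $2\le p\le d$. There is $\varepsilon_0>0$ such that the following hold, even for separated inputs with $k=\Theta(n)$.*

*(a) Under Gap-ETH, for some $c>0$, no algorithm that is given $\delta$ computes a weak $(\varepsilon_0,\delta)$-solution in time $2^{c/\delta^{q}}n^{O(1)}$.*

*(b) Under Gap-ETH, no polynomial-time algorithm computes a weak $(\varepsilon_0,\delta)$-solution with $\delta=o((\log n)^{-1/q})$.*

*(c) Unless P = NP, no polynomial-time algorithm computes a weak $(\varepsilon_0,k^{-\eta})$-solution, for any fixed $\eta>0$.*

**Theorem 2 (Planar running time).** *Let $d=2$. Under Gap-ETH, no algorithm computes a weak $(\varepsilon,\varepsilon)$-solution in time $2^{o(1/\varepsilon)}n^{O(1)}$, even for separated inputs.*

**Theorem 3 (Matching algorithm).** *Let $d\ge p\ge2$. For $0<\varepsilon,\delta\le\frac12$, an $(\varepsilon,\delta)$-solution can be computed deterministically in time $2^{O(\delta^{-q})+\mathrm{poly}(1/\varepsilon)}n^{O(1)}$. For separated inputs the time is $2^{O(\delta^{-q}+\varepsilon^{-q})}n^{O(1)}$.*

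Taking $\delta=\Theta((\log n)^{-1/q})$ in Theorem 3 and comparing with Theorem 1(b) gives the threshold.

**Corollary 1.** *For $d\ge3$ and centers in $\Omega_{d,p}$, there is a PTAS with $k/(\log n)^{1/(p-1)}$ extra balls. Under Gap-ETH there is none with asymptotically fewer.*

## 3 Proof of Theorem 1: Augmentation is necessary

We represent a graph with $N$ edges by wires of $\Theta(N^{1/q})$ balls each. An extra ball touches only $O(1)$ wires. Hence a sufficiently small multiple of $k/N^{1/q}$ extra balls cannot close a constant gap in the vertex cover number.

### 3.1 Lattice balls and bonus balls

Let $\omega$ be the volume of a unit ball. Let $\gamma\in(0,\omega)$ be the volume common to two unit balls whose centers are at distance $3/2$.

A *gadget set* consists of *lattice centers*, which lie in $\frac32\mathbb Z^d$, and *bonus centers*, each at distance at least 2 from every other center. We require that each connected component of the bonus balls meets exactly one lattice ball. Gadget sets are separated.

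**Lemma 1.** *Let $S$ be a subset of a gadget set, containing $t$ bonus centers.*

*(i) If the intersection graph of the lattice balls of $S$ is a forest, then $\mathrm{vol}(S)\ge(\omega-\gamma)|S|+\gamma t$.*

*(ii) If $S\cup A$ is connected, then $S$ has at most $c=1+4^d|A|$ components, and*
$$\mathrm{vol}(S\cup A)\le(\omega-\gamma)|S|+\gamma t+2\omega c .$$

*Proof.* Since $\frac32\sqrt2>2$, two lattice balls meet only if their centers are lattice neighbors. In particular no three of them meet. So $\mathrm{vol}(S)=\omega|S|-\gamma e$, where $e$ counts the neighboring pairs of lattice centers in $S$. In a forest $e\le|S|-t$, which gives (i).

By a packing argument, a unit ball meets at most $(11/3)^d<4^d$ balls of the gadget set. If $A\neq\emptyset$, every component of $S$ meets a ball of $A$. This bounds the number of components. Removing the bonus centers does not increase that number, so $e\ge|S|-t-c$. Finally, $A$ adds volume at most $\omega|A|\le\omega c$. □

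### 3.2 Routing the wires

Write $\mathbb Z^d=\mathbb Z\times\mathbb Z^{d-1}$ and call the first coordinate *time*. The *ports* are the points of $P=\{0,2,\dots,2m-2\}^q\times\{0\}^{d-p}$.

**Lemma 2.** *Let $d\ge3$ and $T=(2q-1)(m+1)$. For every permutation $\pi$ of $P$, one can find in polynomial time vertex-disjoint grid paths from $(0,z)$ to $(T,\pi(z))$, for $z\in P$. Each has length $O(m)$, lies in $[0,T]\times[0,2m-1]^q\times[0,1]^{d-p}$, and has only its first vertex at time 0.*

*Proof.* As in Beneš networks [2], a permutation of $[m]^q$ is a product of $2q-1$ permutations that each change only one coordinate. To see this, write $[m]^q=[m]\times Y$, and join the $Y$-part of each point to the $Y$-part of its image. This gives an $m$-regular bipartite multigraph, which we properly edge-color with $m$ colors. First change each point's first coordinate to its color. Then correct the $Y$-parts inside each color class, by induction. Finally correct the first coordinate.

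It therefore suffices to route, in $m+1$ time steps, a permutation $\pi$ that changes only one coordinate $a$. Choose another coordinate $a'$ of $\mathbb Z^{d-1}$, which exists because $d\ge3$. On each line of ports parallel to $e_a$, the path of the $i$-th port $z$, for $1\le i\le m$, is as follows.

1. Advance to time $i$.
2. Step by $e_{a'}$, move parallel to $e_a$ until coordinate $a$ equals $\pi(z)_a+1$, and step by $-e_{a'}$.
3. Advance to time $m+1$ and step by $-e_a$.

Paths from different lines are disjoint because ports have even coordinates. On one line, the first parts use distinct even values of coordinate $a$, at times at most $m$. The third parts use distinct odd values until their last step. The vertices with odd coordinate $a'$ are visited at distinct times. □

### 3.3 The reduction

We start from the following standard problem.

> GAP VERTEX COVER: Given a graph $G$ with $N$ edges and no isolated vertices, and an integer $\tau\le\min(N,|V(G)|)$, decide whether $G$ has a vertex cover of size $\tau$ (yes), or all its vertex covers have size at least $\tau+\beta N$ (no).

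For some $\beta>0$ this problem is NP-hard, and under Gap-ETH it has no $2^{c_0N}$-time algorithm for some $c_0>0$. Indeed, the reductions of [15] from gap 3-SAT to bounded-occurrence 3-SAT and then to Vertex Cover have linear size and preserve a constant gap. We assume that $N$ is large.

Let $m=\lceil(2N)^{1/q}\rceil$ and $h=C_2m$, where the integer constant $C_2$ is chosen below. Put $H=2h-1$, and let $R\ge1$ be an integer parameter. Order the ports in snake order, so that consecutive ports are at distance 2. We build a subgraph $\Lambda$ of the grid $\mathbb Z^d$ out of *hubs* and *wires*.

- Give each vertex $v$ of $G$ its own block of $\deg v$ consecutive ports at time 0. Give each edge its own block of two consecutive ports at time $T+h$. The hub of a vertex or an edge is the grid path through its block.
- For each incidence $v\in e$, join the hubs of $v$ and $e$ by a wire. These wires are paths from Lemma 2, each continued straight for $h$ time steps.
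- From one port of each vertex hub, run a straight wire back to time $-h$.
- Take $R$ copies of all this, translated by multiples of $2m$ along the first port coordinate. Add one *root hub*, the full grid on $\{-h\}\times[0,2Rm-1]\times[0,2m-1]^{q-1}\times\{0\}^{d-p}$.

Place a lattice center at $3u$ for each vertex $u$ of $\Lambda$, and at $\frac32(u+u')$ for each edge $uu'$ of $\Lambda$. The intersection graph of these balls is exactly $\Lambda$ with each edge subdivided once. For each edge hub, choose the center $x$ of one of its ports and add a *tail* of bonus centers $x+(2j,0,\dots,0)$, $1\le j\le H$. We count the tail as part of the hub.

The result is a connected gadget set $X\subset\Omega_{d,p}$. Each wire has between $H$ and $H+O(m)$ interior centers. Let $G^*$ be the disjoint union of $R$ copies of $G$, and put $M=RN$ and $\theta=R\tau$. The hubs contain $O(M)$ lattice centers in total. These hidden constants do not depend on $C_2$. Set
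$$k=H(2M+\theta)+\sigma,\qquad \sigma=C_1mM,\qquad V^*=(\omega-\gamma)H(2M+\theta)+\gamma HM .$$
Both $n$ and $k$ are $\Theta(HM)$.

**Lemma 3.** *Let $\varepsilon_0=\gamma\beta/(100\omega)$. For suitable constants $C_1,C_2,c_1>0$, the following hold.*

*(i) In a yes-instance, $\mathbf{OPT}\ge V^*$.*

*(ii) In a no-instance, every connected $S\cup A$ with $S\subseteq X$, $|S|\le k$ and $|A|\le c_1k/H$ has volume at most $(1-2\varepsilon_0)V^*$.*

*Proof.* (i) Take a vertex cover of $G^*$ of size $\theta$. Select the root hub and, for each cover vertex, its hub and its wire to the root. For each edge, select its hub, including the tail, and one wire to a cover vertex. This set is connected and uses $M+\theta$ wires, so it has at most $k$ centers for a constant $C_1$ independent of $C_2$. Apply Lemma 1(i) to the tails together with $H$ interior centers of each selected wire.

(ii) Let $t$ and $c$ be as in Lemma 1. Since $k/H\le(3+C_1)M$, we can choose $c_1$ so that $c\le\beta M/4$.

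Form a graph $J$ whose nodes are the hubs that meet $S$. Its edges are the wires contained in $S$, both ends included. A path in $S$ can pass between hubs only along complete wires. Hence $J$ has at most $c$ components.

Let $W$ and $F$ be the sets of vertices and edges of $G^*$ whose hubs meet $S$. An edge in $F$ that is not covered by $W$ is an isolated node of $J$, so there are at most $c$ such edges. Adding one endpoint of every uncovered edge turns $W$ into a vertex cover. Therefore
$$|W|+c+M-|F|\ge\theta+\beta M .$$
The number of edges of $J$ is thus at least
$$|W|+|F|-c\ \ge\ 2|F|+\theta-M+\beta M/2 .$$
Each of them accounts for at least $H$ lattice centers of $S$. Since $t\le H|F|$, we get
$$k\ge|S|\ge3t+H(\theta-M+\beta M/2),$$
that is, $t\le HM-\beta HM/6+\sigma/3$. Lemma 1(ii) now gives
$$\mathrm{vol}(S\cup A)\le V^*-\gamma\beta HM/6+\omega\sigma+2\omega c .$$
The last two terms are $O(mM)$. Choose $C_2$ so that their sum is at most $\gamma\beta HM/12$. The claim follows from $V^*\le3\omega HM$. □

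*Proof of Theorem 1.* In fixed dimension, the volume of a union of unit balls can be estimated to any fixed relative accuracy in polynomial time by counting grid points. By Lemma 3, a weak $(\varepsilon_0,\delta)$-solution therefore decides GAP VERTEX COVER whenever
$$\delta\le c_1/H=\Theta(N^{-1/q}).\tag{1}$$

For (a), take $R=1$ and $\delta=c_1/H$. Then $n=\mathrm{poly}(N)$ and $\delta^{-q}=O(N)$, so a small enough $c$ contradicts Gap-ETH.

For (b), suppose the algorithm runs in time $n^C$. Take $R=\lceil2^{\zeta N}\rceil$, where $\zeta>0$ is a constant small enough that the construction, the algorithm and the volume estimate together take time less than $2^{c_0N}$. Since $\log_2n\ge\zeta N$, we have $\delta=o(N^{-1/q})$, and (1) holds for large $N$.

For (c), take $R=N^{\lceil2/\eta\rceil}$. The reduction is then polynomial, and $\delta=k^{-\eta}\le N^{-2}$ satisfies (1). □

## 4 Proof of Theorem 2: Running time in the plane

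We use the following result [12, Theorem 1.2]: under Gap-ETH, planar Rectilinear Steiner Tree with $r$ terminals has no $(1+\varepsilon)$-approximation in time $2^{o(1/\varepsilon)}r^{O(1)}$.

An approximate solution of MACS may ignore some terminals. We therefore give each terminal a bonus proportional to the cost of reconnecting it afterwards.

*Proof.* Let $\varepsilon$ be small. By the usual rounding [1], we may assume that the terminals are $r\ge2$ distinct integer points of $[0,V]^2$, with $V=O(r/\varepsilon)$. Some optimal tree lies on the integer grid, so its length $L$ is an integer at most $2Vr$. We try every value of $L$ and keep the shortest valid tree found. Consider the correct value.

By doubling a minimum spanning tree, order the terminals cyclically as $z_1,\dots,z_r$ so that the numbers $\pi_i=\|z_i-z_{i+1}\|_1$ have a sum $\Pi$ with $L\le\Pi\le4L$. Let $s=\lceil Cr^2/\varepsilon^2\rceil$ for a large constant $C$, and put $y_i=\frac32sz_i$.

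- The lattice centers are the points $\frac32(a,b)$, for integers $0\le a,b\le s(V+1)$ at least one of which is divisible by $s$.
- Terminal $i$ receives a *group* of $s\pi_i$ bonus centers. These are $y_i+(6,2)$ and the first $s\pi_i-1$ points, row by row, of $y_i+(6,4)+2\{0,\dots,\lceil\sqrt{s\pi_i}\rceil-1\}^2$.
- The budget is $k=s(L+\Pi)+1=O(sL)$.

Each group is connected and lies within distance $O(\sqrt{s\pi_i})$ of $y_i$. For large $C$ it fits inside one face of the scaled grid, and the only lattice disk it meets is centered at $y_i+(6,0)$. So this is a connected gadget set of size $\mathrm{poly}(r/\varepsilon)$. Selecting an optimal tree and all the groups, Lemma 1(i) gives
$$\mathbf{OPT}\ge(\omega-\gamma)k+\gamma s\Pi .$$

Let $(S,A)$ be a weak $(\varepsilon,\varepsilon)$-solution. Since $\varepsilon k\ge1$, Lemma 1(ii) shows that $S$ has at least $s\Pi-O(\varepsilon sL)$ bonus centers. Consequently $S$ has at most $(1+O(\varepsilon))sL$ lattice centers. Moreover, the groups that $S$ misses entirely satisfy $\sum\pi_i=O(\varepsilon L)$, so at least one group is met.

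In the intersection graph of $S\cup A$, identify the centers of each group that is met into one node, placed at $y_i$. Take a minimal tree containing these nodes. It has at most $r$ leaves, so the degrees of these nodes sum to at most $3r$. Draw each tree edge as a shortest rectilinear path. There are three kinds of edges.

- Edges at group nodes have total length $O(r\sqrt{sL})=O(\varepsilon sL)$.
- The other edges with an end in $A$ number $O(|A|)=O(\varepsilon sL)$, and each has length at most 3.
- The edges between lattice centers number at most $(1+O(\varepsilon))sL$, and each has length $3/2$.

Scale down by $\frac32s$, and join each missed terminal $z_i$ to $z_{i+1}$. This connects all terminals with length $(1+O(\varepsilon))L$. An algorithm with running time $2^{o(1/\varepsilon)}n^{O(1)}$ would thus contradict the result of [12]. □

## 5 Proof of Theorem 3: The matching algorithm

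### 5.1 Overview of the method

We aim for volume $(1-O(\varepsilon))\mathbf{OPT}$ and rescale $\varepsilon$ at the end. Assume that $k\le n$ and that $1/\varepsilon\ge8$ is an integer.

- We thin out $X$ and free $\lfloor\varepsilon k\rfloor$ units of the budget.
- We count volume separately in cells of side $\Theta(1/\varepsilon)$. Connections between these cells use either the freed input balls or chains of extra balls.
- We show that $\delta k$ extra balls suffice to leave few possible interfaces at each cell of a shifted dissection, and we optimize over them by dynamic programming.

### 5.2 Thinning the input

A *pixel* is a half-open cube of the grid of side $1/d$. A unit ball centered in a pixel covers that pixel. The next lemma combines a sparsification in the spirit of [11] with an analogue of [10, Lemma 5].

**Lemma 4.** *In time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$ one can compute a set $X'\subseteq X$ with at most $2^{\mathrm{poly}(1/\varepsilon)}$ points per pixel, with the following property. Some connected $S_0\subseteq X'$ has at most $\mathrm{poly}(1/\varepsilon)$ points per pixel and satisfies $|S_0|\le k-\lfloor\varepsilon k\rfloor$ and $\mathrm{vol}(S_0)\ge(1-O(\varepsilon))\mathbf{OPT}$. For separated inputs one may take $X'=X$.*

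*Proof.* We make three observations about a finite connected set $S$.

(1) If each point of $S$ is within distance $\varepsilon$ of a set $S'$, then $\mathrm{vol}(S')\ge(1-\varepsilon)^d\mathrm{vol}(S)$. Indeed, shrinking each Voronoi cell of $S$ towards its site by the factor $1-\varepsilon$ maps $B(S)$ injectively into $B(S')$.

(2) Suppose $S$ meets $M$ pixels. Take a spanning tree on these pixels, and for each of its edges keep a pair of points of $S$ that witnesses the adjacency. (Keep one point if $M=1$.) This gives a *skeleton* $K\subseteq S$ with $|K|\le2M$ and $O(1)$ points per pixel. Every set between $K$ and $S$ is connected.

(3) If $|S|\ge2$, some point can be removed, preserving connectivity, at a loss of $O(\mathrm{vol}(S)/|S|)$. If $|S|\ge4M$, one of the at least $|S|/2$ points outside $K$ covers volume at most $2\,\mathrm{vol}(S)/|S|$ on its own. Otherwise $\mathrm{vol}(S)\ge M/d^d=\Omega(|S|)$, and we remove a leaf of a spanning tree.

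Now partition space into *fine cubes* of diameter at most $\varepsilon$ and side $\Theta(\varepsilon)$. A *pattern* is a tree with at most $2/\varepsilon$ edges whose nodes are labeled by fine cubes that meet $X$, with adjacent labels at distance at most 2. A *realization* maps each node to a point of $X$ in its cube, not necessarily injectively, so that adjacent nodes are at distance at most 2. If a realization exists, a bottom-up pass over the tree finds one in polynomial time. Let $X'$ be the union of one realization of each realizable pattern. Each fine cube occurs in $2^{\mathrm{poly}(1/\varepsilon)}$ patterns, which gives the bounds on time and density.

Split a spanning tree of an optimal solution into at most $1+\varepsilon k$ edge-disjoint subtrees, by repeatedly splitting off a subtree with between $1/\varepsilon$ and $2/\varepsilon$ edges. Replace each subtree by the stored realization of its pattern. All images of a shared node lie in one fine cube, so the resulting subset of $X'$ is connected. It has at most $(1+\varepsilon)k$ points, and (1) bounds its loss of volume.

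Next apply (3) at most $2\varepsilon k$ times, each time to a set of size at least $k/2$, to reach the required size. Finally keep only a skeleton and one point from each occupied fine cube, and use (1) again. For separated inputs, it suffices to apply (3) to an optimal solution. □

### 5.3 Networks on a shifted dissection

Choose integers $b<\lambda<I$ such that
$$2^b=\Theta(1/\varepsilon),\qquad m:=2^\lambda=\Theta(1/\delta+1/\varepsilon),\qquad 2^I=\Theta(n+m),$$
with sufficiently large constants.

A *cell of level 0* is the product of a half-open cube of the grid $2\mathbb Z^p$ with $\mathbb R^{d-p}$. These cells are indexed by $z\in\mathbb Z^p$. As $X$ is connected, we may assume that it lies in cells with $z\in[0,2^{I-1})^p$. Choose a shift $a\in\{0,\dots,2^{I-1}-1\}^p$ uniformly at random. A *cell of level $i$* is the union of the level-0 cells that share a value of $\lfloor(z+a)/2^i\rfloor$. We only consider cells inside the *root*, the level-$I$ cell containing $X$. Cells of level $b$ are *leaves*.

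A *wall* is a hyperplane $x_j=2t$ with $j\le p$ and $t\in\mathbb Z$. Its level is the largest $i\le I$ such that $2^i$ divides $t+a_j$. For $i<I$, a wall has level at least $i$ with probability $2^{-i}$. Walls that separate points of $X$ have level less than $I$.

A cell *borders* a cell $C$ containing it if it touches the boundary of $C$. Pixels are given level $-1$, and a pixel borders $C$ if its level-0 cell does.

We define a graph $\Gamma$ of bounded degree. Its vertices are the pixels that meet $X$, and the cells of each level $l\le I-\lambda$ that border their ancestor of level $l+\lambda$. Its edges, called *links*, are of three kinds.

- A *vertical* link joins a vertex to a vertex of the next level that contains it.
- A *lateral* link joins two touching cells of the same level.
- A *direct* link joins two pixels in different leaves that contain points of $X$ at distance at most 2.

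A direct link is realized by one such pair of input balls. Any other link, whose higher end has level $l$, is realized by a chain of $O(2^l)$ extra balls from the center of one end to the center of the other. Here the center of a cell has its last $d-p$ coordinates equal to zero.

A *network* consists of a set $S\subseteq X'$ and a set of links. Its graph contains the pixels of $S$ and the links with their ends. It also contains a *free edge* between the pixels of any two points of $S$ that lie in the same leaf at distance at most 2. We attach three quantities to a network.

- Its *size* is $|S|$ plus twice the number of direct links.
- Its *cost* is the total number of extra balls in its chains.
- Its *value* is the sum, over the leaves $C$, of the volume of $B(S\cap C)\cap C$.

The value is at most $\mathrm{vol}(S)$. Balls centered in the same pixel meet, so a network with a connected graph is realized by a connected set of balls.

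Let $C$ be a cell of level $j\ge b$. Let $V(C)$ consist of the pixel vertices in $C$ and the cell vertices in $C$ of level at most $j-\lambda$. The *interface* of a network at $C$ is the set of vertices of $V(C)$ that its links join to vertices outside $V(C)$. The constant $C_0$ below is fixed in the proof of Lemma 6.

**Definition 2.** *Put $w=j-\lambda$. A set $T\subseteq V(C)$ is* light *if all its vertices border $C$ and, for each $t=0,\dots,\lambda$, at most $C_0(m/2^t)^q$ of them have level less than $w-t$.*

**Lemma 5.** *A light set has $O(m^q)$ vertices. The light subsets of $V(C)$ can be listed in time $2^{O(m^q)}n^{O(1)}$.*

*Proof.* There are $O(2^{(j-l)q})$ vertices of level $l$ that border $C$. So $V(C)$ contains $O(m^q)$ bordering vertices of level at least $w$. Together with the case $t=0$ of the definition, this bounds $|T|$.

For $0\le t<\lambda$, the set $T$ contains at most $C_0(m/2^t)^q$ of the $O((m2^t)^q)$ bordering vertices of level $w-t-1$. The logarithm of the number of choices is $O((t+1)(m/2^t)^q)$, and these terms sum to $O(m^q)$. At most $C_0$ vertices have level less than $w-\lambda$, and they can be chosen in $(n+m)^{O(1)}$ ways. □

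### 5.4 The structural lemma

As in [12], nearby crossings of a wall are merged, while an isolated crossing is recorded with a precision that grows with its isolation.

**Lemma 6.** *For some shift there is a connected network with point set $S_0$, size at most $k$, cost at most $\delta k$ and value at least $(1-O(\varepsilon))\mathrm{vol}(S_0)$, all of whose interfaces are light.*

*Proof.* Fix a spanning tree of the intersection graph of $S_0$, and order its edges arbitrarily. An edge has length at most 2, so it crosses at most one wall in each direction. The level-0 cells of both its ends touch every wall that it crosses.

Suppose that $e=xy$ crosses a wall $h$, with $x$ on the lower side. Define $\mu_h(e)$ to be the least $l\in\{0,\dots,I\}$ with the following property: some earlier edge $x'y'$ crosses $h$, with $x'$ on the lower side, such that $x,x'$ share a level-$l$ cell and $y,y'$ share a level-$l$ cell. If there is no such $l$, put $\mu_h(e)=\infty$.

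The level-0 cells of $x$ and $x'$ have the same index in the direction normal to $h$, and so do those of $y$ and $y'$. Hence $\mu_h(e)$ depends only on the other coordinates of the shift. In particular, *it is independent of the level of $h$.*

**Construction.** To *climb* from a point to level $l$ means to add the vertical links from its pixel up to its level-$l$ cell. Tree edges inside a leaf need no links. Assign every other edge $e=xy$ to a wall $h$ of highest level among those it crosses. Let $i\ge b$ be this level, and put $u=i-\lambda$ and $\mu=\mu_h(e)$.

1. If $\mu\le u$, climb to level $\mu$ from $x,y,x',y'$, where $x'y'$ is the earlier edge that witnesses $\mu$.
2. If $u<\mu\le2u$, climb to level $2u-\mu$ from $x$ and $y$, and add the lateral link between the two cells reached.
3. Otherwise, add the direct link between the pixels of $x$ and $y$.

Each cell used has a level $l\le u$ and touches $h$, whose level is at least $l+\lambda$. It is therefore a vertex of $\Gamma$. By induction along the edge order, the pixels of the two ends of each tree edge are connected in the network. So the network is connected.

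**Size, cost and value.** In cases 1 and 2, the climbs end at level $u-|u-\mu|$. Fix $e$ and $h$, and condition on $\mu_h(e)$. If it is infinite, no extra balls are used. Otherwise, by independence, the expected cost is at most
$$\sum_i2^{-i}\cdot O\!\left(2^{\,i-\lambda-|i-\lambda-\mu|}\right)=O(1/m).$$
There are at most $pk$ pairs $(e,h)$, so the expected total cost is $O(k/m)$.

The expected number of direct links is at most $p2^{-b}k$. A point of $B(S_0)$ is counted in the value unless it lies within distance 1 of a wall of level at least $b$, and this has probability $O(2^{-b})$.

By Markov's inequality, for some shift the cost, the number of direct links and the uncounted volume are all at most four times their expectations. With our choice of $b$ and $\lambda$, the cost is then at most $\delta k$ and the value is as claimed. The direct links add at most $\varepsilon k$ to the size, hence at most $\lfloor\varepsilon k\rfloor$.

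**Lightness.** Let $C$ have level $j\ge b$, put $w=j-\lambda$, and let $v$ belong to the interface at $C$.

Suppose first that a vertical link leaves $V(C)$ at $v$. Then $v$ is its lower end. If $w\ge0$, then $v$ is a cell vertex of level $w$, so it borders $C$. If $w<0$, then $v$ is a pixel whose level-0 cell borders its ancestor of level $\lambda>j$, so again $v$ borders $C$. In both cases $v$ has level at least $w$.

Suppose now that the link is the lateral or direct link of a tree edge $e$, and let $z$ be the end of $e$ inside $v$. The other end of $e$ lies outside $C$. So the wall $h$ assigned to $e$ has level at least $j$, which means $u\ge w$. The level-0 cell of $z$ touches $h$. Hence $h$ supports one of the $2p$ facets of $C$, and every cell or pixel of $C$ containing $z$ borders $C$.

It remains to count the vertices $v$ of level less than $w-t$, for $0\le t\le\lambda$. They exist only if $t\le w$. In case 2 we have $2u-\mu<w-t$, and in case 3 we have $\mu>2u$. Since $u\ge w\ge t$, both imply
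$$\mu_h(e)>w+t .$$
By the definition of $\mu_h$, no two edges crossing $h$ with this property have the same ordered pair of level-$(w+t)$ cells. The two cells of such a pair touch, and one of them is among the $O((m/2^t)^q)$ cells of that level bordering $C$. So there are $O((m/2^t)^q)$ such edges for each of the $2p$ walls. This determines $C_0$. □

### 5.5 The dynamic programming algorithm

We use the following theorem of Bodlaender, Cygan, Kratsch and Nederlof.

**Theorem 4 ([6]).** *Given a family $\mathcal F$ of weighted partitions of a set $T$, one can compute in time $|\mathcal F|\,2^{O(|T|)}$ a subfamily of size at most $2^{|T|}$ with the following property. For every partition $Q$ of $T$, the maximum weight of a member whose join with $Q$ is a single block is the same in the subfamily as in $\mathcal F$.*

*Proof of Theorem 3 for general inputs.* Try every shift and every choice of a pixel $\rho$ that meets $X'$. For the analysis, take the shift of Lemma 6 and a pixel that meets $S_0$.

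A *subproblem* is a tuple $(C,T,\kappa,\kappa')$. Here $C$ is a cell of level at least $b$, and $T$ is a light subset of $V(C)$, with $\rho$ added if $\rho\in V(C)$. The integers $\kappa\le k$ and $\kappa'\le\delta k$ are a size and a cost.

A *candidate* for this subproblem is a network inside $V(C)$ of that size and cost, all of whose components meet $T$. Unused vertices of $T$ count as isolated vertices. A candidate induces a partition of $T$, which we weight by its value. We compute the value of each nonempty leaf to within $\varepsilon/n$, so the total error is at most $\varepsilon=O(\varepsilon\,\mathbf{OPT})$.

We generate candidates bottom-up and store only the subfamily given by Theorem 4.

- If $C$ is a leaf, then $V(C)$ spans no links. We enumerate all subsets of $X'\cap C$ that obey the bound of Lemma 4 on the number of points of $S_0$ per pixel. There are $2^{\mathrm{poly}(1/\varepsilon)}$ of them.
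- Otherwise, we choose a subproblem and a stored candidate for each of the $2^p$ children. Let $W$ consist of the children's sets $T$ and the $O(m^q)$ cell vertices of $V(C)$ that belong to no child's vertex set. We try every set of new links with both ends in $W$, and every admissible $T\subseteq W$. Since $|W|=O(m^q)$ and $\Gamma$ has bounded degree, there are $2^{O(m^q)}$ choices.

At the root we return the best stored candidate with $T=\{\rho\}$. It is connected, and its realization uses at most $k$ input balls and at most $\delta k$ extra balls. By Lemma 5, the running time is $2^{O(m^q)+\mathrm{poly}(1/\varepsilon)}n^{O(1)}$.

To bound the value, start with the network of Lemma 6 and process the cells bottom-up. Use at each cell its original interface, together with $\rho$ where it applies. When we reach $C$, the parts of the network in the children of $C$ are stored candidates. So the part in $V(C)$ is one of the generated candidates.

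The rest of the network attaches to this part only at $T$, and it induces a partition $Q$ of $T$. Theorem 4 supplies a stored candidate with the same size and cost, and no smaller value, that keeps the whole network connected. Substitute it and continue. (If $T$ is empty, the part is empty and nothing changes.) At the root we obtain a stored candidate of value $(1-O(\varepsilon))\mathbf{OPT}$. □

### 5.6 Separated inputs

*Proof of Theorem 3 for separated inputs.* Here $X'=X$, so only the enumeration at the leaves needs to be faster. We replace it by continuing the recursion down to level 0, where a cell contains $O(1)$ points.

For a cell $C$ of level at most $b$, a subproblem records the number of chosen points in $C$. It also records the set $Z$ of chosen points in $C$ whose pixel borders $C$ or equals $\rho$. Only $O(\varepsilon^{-q})$ points can belong to $Z$. Every component of the chosen set $S$ must meet $Z$. We apply Theorem 4 to the induced partitions of the pixels of $Z$, with the volume of $B(S)\cap C$ as the weight.

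When children are merged, any adjacency between different children joins points of their sets $Z$. The new weight is the sum of the children's weights, plus the volume of the points of each child that are covered only from other children. Such points lie within distance 1 of the boundary of their child. Up to a null set, every ball covering a point of that boundary region is centered in a level-0 cell that borders its own child. So the added volume is determined by the sets $Z$, and the substitution argument of Section 5.5 applies again.

At a leaf, every chosen point whose pixel lies in $T$ belongs to $Z$. We therefore obtain the candidates for $T$ by keeping the stored sets all of whose components meet $T$. The total running time is $2^{O(m^q)}n^{O(1)}=2^{O(\delta^{-q}+\varepsilon^{-q})}n^{O(1)}$. □

**Remark.** For planar inputs that are not separated, Theorems 2 and 3 leave a gap between $1/\varepsilon$ and $\mathrm{poly}(1/\varepsilon)$ in the exponent. Corollary 1 needs no separation assumption.
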